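\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}

\title{The Heat Equation Explains Why Optimization\\ Learns Johnson-Lindenstrauss Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johnson-Lindenstrauss (JL) embeddings are usually drawn at random. Tsikouras, Caramanis and Tzamos showed that deterministic local search finds them too. Second-order descent on the mean $M$ and variance $\tau$ of a Gaussian matrix removes the randomness in polynomially many steps, and the distortion stays $O(\sqrt{\log n/k})$. Their analysis uses a truncation argument and several pages of derivatives of the noncentral chi-squared distribution. A later approach through Stein's lemma avoids the truncation, but it requires a smooth loss.

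We give a short, self-contained proof for the original objective $g$ and the original update rules. The objective satisfies the heat equation $\Delta_M g=2\,\partial_\tau g-1$, so wherever its gradient is small, its Hessian has a negative eigenvalue. The same equation bounds the derivatives of every order in one estimate.
\end{abstract}

\section{Introduction}

Dimension reduction replaces a dataset by a lower-dimensional one with nearly the same geometry. Its basic tool is the Johnson-Lindenstrauss (JL) lemma \cite{JL}: a random linear map from $\R^d$ to $\R^k$ preserves the squared lengths of $n$ given unit vectors up to an error $O(\sqrt{\log n/k})$. In machine learning, however, embeddings are more often trained than sampled.

Tsikouras, Caramanis and Tzamos \cite{TCT} proved that training achieves the same bound. Because the distortion has bad local minima as a function of the matrix, they optimize over \emph{solution samplers}, which are Gaussian matrices with mean $M$ and entrywise variance $\sigma^2$. Their objective $g$ is the expected number of badly distorted points plus the penalty $\sigma^2/2$. Their main result comes in a qualitative and a quantitative form \cite[Theorems 2 and 3]{TCT}: the reachable second-order stationary points of $g$ give JL matrices, and a descent algorithm finds a JL matrix in polynomially many steps. The loss being averaged is discontinuous, and much of their proof goes into controlling the derivatives of the average. This suggests a question.

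\begin{quote}
\centering\itshape
Can the optimization be analyzed without looking at the loss at all?
\end{quote}

It can. To drive the variance down we use only that the loss is bounded.

\medskip\noindent
\textbf{Our Contributions and a Road Map.}
We give a new proof of both forms of the result, using only calculus and elementary probability. It has three steps.

\medskip\noindent
\textbf{Step 1:} A Gaussian average solves the heat equation, with the variance as time. It follows in two lines that $g$ has a large gradient or a direction of negative curvature at every point of positive variance. This replaces the truncation argument and the case analysis of \cite[Lemmas 2 and 3]{TCT}.

\medskip\noindent
\textbf{Step 2:} The heat equation also turns derivatives in the variance into derivatives in the mean, which can be moved onto the Gaussian kernel. One second-moment computation then replaces all of \cite[Appendix C]{TCT}. Passing from a sampler to its mean gives the qualitative result.

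\begin{theorem*}[Informal version of Theorem \ref{thm:qual}]
An approximate second-order stationary point of $g$ that is no worse than the standard Gaussian sampler has almost no variance, and its mean is a JL matrix.
\end{theorem*}

\noindent
\textbf{Step 3:} The curvature from Step 1 does not weaken as the stationarity tolerance shrinks. Taylor's theorem therefore shows directly that every step of the algorithm makes progress.

\begin{theorem*}[Informal version of Theorem \ref{thm:quant}]
Hessian Descent on $g$ reaches a JL matrix within $\poly(n,k,d)$ steps.
\end{theorem*}

\section{Related Work and Other Proofs}

The Gaussian form of the JL lemma is proved in \cite{IM,DG}. The best possible target dimension is now known up to constants, through the lower bounds of \cite{LN,AK} and the recent upper bound of Jain \cite{Jain}. Like \cite{TCT}, we aim for the classical guarantee.

\medskip\noindent
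\textbf{Deterministic Embeddings.}
JL matrices have long been computable by conditional expectations and pessimistic estimators \cite{Rag,EIO,BK}. These algorithms fix the entries one at a time. They do not describe the landscape of a continuous objective, and so they do not imply the theorems of \cite{TCT}.

\medskip\noindent
\textbf{Derandomizing through Stein's Lemma.}
The closest work, and the simplest earlier argument we know, is that of Tsikouras, Pantis, Mitliagkas and Tzamos \cite{TPMT}. They study $\E\,\ell(Wz+b)+\lambda\|W\|_F^2$ for a standard Gaussian vector $z$. Using Stein's lemma they show that $W$ is small at approximate second-order stationary points \cite[Lemma 3.1]{TPMT}, and JL embeddings are one of their applications. In this setting, the idea of comparing a first derivative in the noise with a second derivative in the mean is theirs. Our Step 1 is a scalar form of it.

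Their lemma assumes that $\ell$ has Lipschitz gradient and Hessian, and it uses stationarity in a whole matrix $W$. The objective of \cite{TCT} has a discontinuous loss and a single variance, so it must be smoothed and recast before the lemma applies. A separate convergence theorem, such as that of \cite{JGNKJ}, is then needed to reach a stationary point. Our proof needs none of these three stages.

\medskip\noindent
\textbf{Gaussian Smoothing and the Heat Equation.}
Our tools are classical. Adding a linear function of time to a solution and inspecting the Hessian is the textbook proof of the weak maximum principle \cite[Section 7.1]{Evans}; the penalty $\sigma^2/2$ plays exactly this role. Iwakiri, Wang, Ito and Takeda \cite{IWIT} use the heat equation to optimize a point and a smoothing parameter jointly, and observe that \emph{global} minima occur at zero smoothing. Moving derivatives onto the kernel is common in optimization \cite{NS,JLGJ}, and splitting the kernel into equal factors is a standard device for semigroups \cite[Chapter 2]{Pazy}. Our contribution is to show that these tools give the whole result of \cite{TCT}.

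\section{Preliminaries and Notation}\label{sec:prelim}

Fix unit vectors $x_1,\dots,x_n\in\R^d$ with $n\ge2$, a target dimension $k$, and any $\eps\ge17\sqrt{\log n/k}$. We assume $k\ge\log n$, which is automatic unless $\eps>17$. Appendix \ref{app:degenerate} treats the degenerate case $k<\log n$.

\begin{definition}[Distortion]
The distortion of $A\in\R^{k\times d}$ is $h(A)=\max_j\big|\frac1k\|Ax_j\|^2-1\big|$. The corresponding embedding is $x\mapsto Ax/\sqrt k$.
\end{definition}

\begin{definition}[The objective of \cite{TCT}]
Let $\phi(A)\in[0,n]$ be the number of indices $j$ with $\frac1k\|Ax_j\|^2\notin(1-\eps,1+\eps)$, and let $Z\in\R^{k\times d}$ have independent $N(0,1)$ entries. For a mean $M\in\R^{k\times d}$ and a variance $\tau=\sigma^2\ge0$, put
\[
f(M,\tau)=\E\,\phi(M+\sigma Z),\qquad g(M,\tau)=f(M,\tau)+\tau/2 .
\]
A point is \emph{reachable} if $g(M,\tau)\le g(0,1)$. This includes every point on a descending path from $(0,1)$.
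\end{definition}

The usual Chernoff bound, written out in Appendix \ref{app:chernoff}, controls the starting value.

\begin{lemma}[Gaussian JL lemma]\label{lem:start}
We have $g(0,1)\le3/4$. Hence $f\le3/4$ and $\tau\le3/2$ at every reachable point.
\end{lemma}

\begin{definition}[Approximate stationarity]\label{def:sosp}
Given a Hessian Lipschitz constant $K\ge1$, a point $w=(M,\tau)$ with $\tau>0$ is a $\rho$-second-order stationary point ($\rho$-SOSP) if
\[
\|\nabla g(w)\|\le\rho\qquad\text{and}\qquad\lambda_{\min}(\nabla^2g(w))\ge-\sqrt{K\rho}.
\]
\end{definition}

\noindent
\textbf{Notation.} We write $D=kd$ and identify matrices with vectors in $\R^D$, with Euclidean norm $\|\cdot\|$. The symbol $\nabla$ refers to all $D+1$ variables $(M,\tau)$, while $\nabla_M$ and the Laplacian $\Delta_M$ refer to the matrix variable only. The norm $\|\nabla^rf\|$ is the supremum of $|\partial_{u_1}\cdots\partial_{u_r}f|$ over unit vectors $u_1,\dots,u_r\in\R^{D+1}$. Convolution on $\R^D$ is written $*$, and logarithms are natural.

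\section{The Main Results}

We follow the three steps of the road map. The proofs are short, so we give them in full.

\medskip\noindent
\textbf{Step 1:} For $t>0$, the density $p_t(Y)=(2\pi t)^{-D/2}e^{-\|Y\|^2/(2t)}$ of $\sqrt t\,Z$ satisfies
\begin{equation}\label{eq:kernel}
\nabla_Yp_t=-\frac Yt\,p_t,\qquad \partial_tp_t=\frac12\Delta_Yp_t=\frac{\|Y\|^2-Dt}{2t^2}\,p_t .
\end{equation}
We have $f(\cdot,\tau)=\phi*p_\tau$, and since $\phi$ is bounded we may differentiate under the integral sign. So $f$ is infinitely differentiable for $\tau>0$, and
\begin{equation}\label{eq:heat}
\partial_\tau f=\tfrac12\Delta_Mf,\qquad\text{that is,}\qquad \Delta_Mg=2\,\partial_\tau g-1 .
\end{equation}

\begin{lemma}[Negative curvature]\label{lem:curv}
If $\tau>0$ and $\|\nabla g(M,\tau)\|\le1/4$, then $\lambda_{\min}(\nabla^2g(M,\tau))\le-1/(2D)$.
\end{lemma}

\begin{proof}
By \eqref{eq:heat}, $\Delta_Mg\le-1/2$. This is a sum of $D$ diagonal entries of $\nabla^2g$, and each of them is at least $\lambda_{\min}(\nabla^2g)$.
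\end{proof}

\noindent
\textbf{Step 2A:} Next we bound the derivatives. The bounds must deteriorate as $\tau\to0$, because $\phi$ is discontinuous.

\begin{lemma}[Smoothness]\label{lem:smooth}
Let $0<a\le1$. On the half-space $\tau\ge a$ we have $\|\nabla^rf\|\le n\,(r\sqrt D/a)^r$ for every integer $r\ge1$. In particular, $\nabla g$ and $\nabla^2g$ are Lipschitz there, with respective constants
\[
L_a=4nD/a^2\qquad\text{and}\qquad K_a=27nD^{3/2}/a^3 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:heat}, differentiation along a unit vector $u=(U,s)$ acts on $f$ and its derivatives as the operator $T_u=\langle U,\nabla_M\rangle+\frac s2\Delta_M$. Put $t=\tau/r$. Then $p_\tau$ is the convolution of $r$ copies of $p_t$, and we can give one operator to each copy:
\[
\partial_{u_1}\cdots\partial_{u_r}f(\cdot,\tau)=\phi*(T_{u_1}p_t)*\cdots*(T_{u_r}p_t).
\]
In absolute value this is at most $n\prod_i\|T_{u_i}p_t\|_{L^1}$. By \eqref{eq:kernel} and Cauchy-Schwarz,
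\[
\|T_up_t\|_{L^1}=\E\left|-\frac{\langle U,Z\rangle}{\sqrt t}+\frac{s(\|Z\|^2-D)}{2t}\right|
\le\left(\frac{\|U\|^2}{t}+\frac{s^2D}{2t^2}\right)^{1/2}\le\frac{r\sqrt D}{a}.
\]
The first inequality uses $\operatorname{Var}\|Z\|^2=2D$ and the symmetry $Z\mapsto-Z$, which removes the cross term. The second uses $\max\{1,1/t\}\le r/a$.
\end{proof}

\noindent
\textbf{Step 2B:} A good sampler of small variance has a good mean. As in \cite[Lemma 4]{TCT}, we find one outcome in which the sample is good and the noise is small.

\begin{lemma}[From the sampler to its mean]\label{lem:mean}
If $(M,\sigma^2)$ is reachable and $0\le\sigma\le\min\{1,\eps\}$, then $h(M)\le11\eps$.
\end{lemma}

\begin{proof}
Fix $j$, and let $\alpha=\|Mx_j\|/\sqrt k$ and $\beta=\|(M+\sigma Z)x_j\|/\sqrt k$. Since $f\le3/4$, we have $|\beta^2-1|<\eps$ with probability at least $1/4$. Since $\E\|Zx_j\|^2=k$, Markov's inequality gives $\Pr[\|Zx_j\|^2>4k]<1/4$. So some outcome has both $|\beta^2-1|<\eps$ and, by the triangle inequality, $|\alpha-\beta|\le2\sigma$. For that outcome,
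\[
|\alpha^2-1|\le\eps+2\sigma(2\beta+2\sigma)\le\eps+4\sigma\sqrt{1+\eps}+4\sigma^2\le11\eps,
\]
because $\sigma^2\le\eps$ and $\sigma^2(1+\eps)\le2\eps^2$.
\end{proof}

\noindent
\textbf{Step 2C:} We can now prove the qualitative result, \cite[Theorem 2]{TCT}. No single $K$ is valid for all variances, so Definition \ref{def:sosp} has two readings. One can fix $K=\poly(n,k,d)$ by restricting to variances above an inverse polynomial, as in \cite[Appendix C]{TCT}. Or one can use the constant $K_{\tau/2}$ that is valid around the point in question. We cover both by assuming only that $K\le P/\tau^c$. At a reachable point, the first reading satisfies this with $(P,c)=(2K,1)$ and the second with $(P,c)=(216nD^{3/2},3)$.

\begin{theorem}\label{thm:qual}
Let $P,c\ge1$ and $\rho\le1/4$. Every reachable $\rho$-SOSP $(M,\sigma^2)$ of $g$, defined with a constant $K\le P/\sigma^{2c}$, satisfies
\[
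\sigma^2\le(4PD^2\rho)^{1/c},
\]
which tends to $0$ with $\rho$. If moreover $\rho\le1/(4PD^2k^c)$, then $h(M)\le11\eps$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:curv} gives $1/(2D)\le\sqrt{K\rho}\le\sqrt{P\rho}/\sigma^c$, which is the first claim. Under the second hypothesis it follows that $\sigma^2\le1/k\le\min\{1,\eps^2\}$, and Lemma \ref{lem:mean} applies.
\end{proof}

The restriction on $\rho$ costs nothing, since $\sigma^2\le3/2<6\rho$ when $\rho>1/4$. Reachable points on the boundary $\sigma=0$ are covered by Lemma \ref{lem:mean}, whether or not one regards them as stationary.

\medskip\noindent
\textbf{Step 3:} It remains to prove the quantitative result, \cite[Theorem 3]{TCT}. Algorithm \ref{alg:hd} has the starting point, tests and step sizes of \cite[Algorithm 1]{TCT}. As in that paper, we count steps, and each step has access to $\nabla g$ and $\nabla^2g$.

The only difference from the printed pseudocode is the loop condition. In \cite{TCT}, stopping at small variance is described in Step 2D and a smallest allowed variance $\sigma_0^2$ is assumed in Appendix C; we write this into the loop. Some such rule is necessary: by Lemma \ref{lem:curv}, for fixed $K$ and $\rho<1/(4KD^2)$ there is no $\rho$-SOSP of positive variance at which to stop.

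\begin{algorithm}[ht]
\caption{Hessian Descent \cite{TCT}, with the smallest variance made explicit.}\label{alg:hd}
\begin{algorithmic}[1]
\Require $L$, $K$, $\rho$, $\sigma_0$, and the step length $\eta=3\sqrt\rho/K$
\State $w=(M,\tau)\gets(0,1)$
\While{$\tau>\sigma_0^2$}
  \If{$\|\nabla g(w)\|>\rho$}
    \State $w\gets w-\nabla g(w)/L$
  \ElsIf{$\lambda_{\min}(\nabla^2g(w))<-\sqrt{K\rho}$}
    \State $w\gets w+\eta u$, where $u$ is any unit eigenvector for $\lambda_{\min}(\nabla^2g(w))$
  \Else
    \State \textbf{return} $M$
  \EndIf
\EndWhile
\State \textbf{return} $M$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:quant}
Let $0<\sigma_0\le\min\{1,\eps\}$ and $a=\sigma_0^2/2$. With $L=L_a$, $K=K_a$ and $0<\rho\le(8KD)^{-2}$, Algorithm \ref{alg:hd} stops within $2L/\rho^2$ steps and returns a matrix with $h(M)\le11\eps$. For the largest allowed $\sigma_0$ and $\rho$, the number of steps is $\poly(n,k,d)$.
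\end{theorem}

\begin{proof}
Consider an iterate $w$ with $\tau>2a$. By Lemma \ref{lem:smooth}, a gradient step has length at most $(n\sqrt D/a+\frac12)/L\le a$. A curvature step has length $\eta\le1/K\le a$. Either step therefore stays in the half-space $\tau\ge a$, where Taylor's theorem applies with the constants $L$ and $K$.

If $\|\nabla g(w)\|>\rho$, the gradient step lowers $g$ by at least $\|\nabla g(w)\|^2/(2L)\ge\rho^2/(2L)$.

Otherwise, Lemma \ref{lem:curv} and the inequality $K\sqrt\rho\le1/(8D)$ give $\lambda_{\min}(\nabla^2g(w))\le-1/(2D)<-\sqrt{K\rho}$. So the algorithm takes a curvature step, and
\[
g(w+\eta u)-g(w)\le\eta\rho-\frac{\eta^2}{4D}+\frac{K\eta^3}{6}
=\eta^2\left(\frac{K\sqrt\rho}{3}-\frac1{4D}+\frac{\sqrt\rho}{2}\right)\le-\frac{\eta^2}{8D}.
\]
Since $\eta=3\rho/(K\sqrt\rho)\ge24D\rho$, this step also lowers $g$ by at least $\rho^2/(2L)$.

The objective is nonnegative and starts below $1$. Hence the loop ends within $2L/\rho^2$ steps, at a reachable point with $a\le\tau\le\sigma_0^2$. Lemma \ref{lem:mean} gives $h(M)\le11\eps$. For the largest allowed $\sigma_0$ and $\rho$ we have $1/a\le2k$, so $L$, $K$ and $1/\rho$ are polynomially bounded in $n,k,d$.
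\end{proof}

\section{Conclusion}

The theorem of \cite{TCT} is a quantitative form of the weak maximum principle. The variance penalty rules out second-order stationary points of positive variance, and the Gaussian kernel provides the smoothness that descent needs. The geometry of embeddings enters only through the starting value (Lemma \ref{lem:start}) and the passage to the mean (Lemma \ref{lem:mean}). To use the method with another bounded measurable loss, only these two lemmas need replacing, provided the derivatives of the Gaussian average can be evaluated.

\appendix
\section*{Appendix}

\section{Proofs for Section \ref{sec:prelim}}

\subsection{Proof of Lemma \ref{lem:start}}\label{app:chernoff}

For $z\sim N(0,1)$ and $|\lambda|\le1/4$,
\[
\log\E\,e^{\lambda(z^2-1)}=-\lambda-\tfrac12\log(1-2\lambda)=\sum_{m\ge2}\frac{(2\lambda)^m}{2m}\le\frac{\lambda^2}{1-2|\lambda|}\le2\lambda^2 .
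\]
Each $Zx_j$ is a standard Gaussian vector in $\R^k$. Since $k\ge\log n$, we may apply Markov's inequality to $e^{\lambda(\|Zx_j\|^2-k)}$ with $\lambda=\pm\frac14\sqrt{\log n/k}$. This gives
\[
\Pr\Big[\big|\tfrac1k\|Zx_j\|^2-1\big|\ge\eps\Big]\le2e^{2k\lambda^2-k|\lambda|\eps}\le2n^{1/8-17/4}\le2n^{-4}.
\]
Summing over $j$, we get $f(0,1)\le2n^{-3}\le1/4$, and so $g(0,1)\le3/4$. The bounds at reachable points follow because $f$ and $\tau$ are nonnegative. \qed

\subsection{The Case $k<\log n$}\label{app:degenerate}

Here $\eps>17$, so the zero matrix, which has distortion $1$, already meets the guarantee. The proof in \cite{TCT} does not cover this case, because its starting inequality $g(0,1)<5/6$ can fail. For example, $k=1$ and $\eps=C\sqrt{\log n}$ give $f(0,1)=n^{1-o(1)}$ for every fixed $C$. Their two statements nevertheless remain true, for trivial reasons, when $K$ is a fixed polynomial in $n,k,d$.

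For the quantitative statement, Algorithm \ref{alg:hd} with $\sigma_0=\min\{1,\eps\}=1$ returns $M=0$ at once.

For the qualitative statement, Lemma \ref{lem:curv} uses no assumption on $n$, $k$ or $\eps$. So a $\rho$-SOSP exists only if $\rho\ge1/(4KD^2)$, and for smaller $\rho$ the claim about its distortion is vacuous. A reachable point has $\sigma^2\le2g(0,1)\le2n+1$, so every reachable $\rho$-SOSP satisfies $\sigma^2\le4(2n+1)KD^2\rho$. \qed

\end{document}
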